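# A Short Proof of the Finite Sample Guarantee for Distributed Online Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that estimate a linear model from streaming data by averaging their least squares statistics for finitely many rounds. Xin, Chiu and Sundaram bounded the resulting error by a network term plus a noise term. We give a short proof of their theorem, with its original hypotheses and constants. The proof subtracts the smallest averaging weight from all the weights, which removes the need for any perturbation analysis of matrix inverses. Its only outside ingredient is the standard bound on the singular values of a Gaussian matrix. It also yields a smaller network term, which does not involve the unknown parameter and decays with the number of samples.

## I. Introduction

When the data for a regression problem are spread over a network, the agents can approach the centralized solution by repeatedly averaging their statistics with their neighbors. Every round has a cost, so one wants to know the accuracy reached after finitely many samples and finitely many rounds.

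Asymptotic guarantees for distributed estimation are well established, e.g., [2]. Xiao, Boyd and Lall [3] proposed averaging the two least squares statistics, and observed that each intermediate estimate is a weighted least squares estimate. The paper [4] bounds the distance from such an estimate to the centralized one in terms of the consensus errors. Work on decentralized bandits [5], [6] also treats averaged statistics as reweighted data, after enough rounds that the weights are nearly uniform.

For Gaussian features with arbitrary bounded means, Xin, Chiu and Sundaram [1, Theorem 3] proved an explicit error bound that holds for any number of rounds. Theirs is the only proof of it that we know. It first analyzes the local and centralized estimates using three quoted random matrix bounds. It then compares each agent's estimate with the centralized one through four propositions, which rely on a Markov chain mixing bound and a perturbation theorem for inverses.

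In this paper, we replace that comparison by one elementary inequality (Lemma 3). An agent's weights contain a uniform part, equal to their smallest entry. This entry multiplies both the pooled noise and the pooled Gram matrix, so it cancels from their ratio. The remaining weights have exponentially small total mass. The splitting is Doeblin's classical device for Markov chains (see [7, proof of Theorem 4.9]), applied here to a ratio of matrices. All the probability we need is in Lemma 2, where the Gram matrix is bounded as in [1] and the noise is bounded by conditioning on the features.

## II. Notation

We write $A^*$ for the transpose, $A^\dagger$ for the pseudoinverse and $\|A\|$ for the spectral norm. A superscript $T$ always denotes a power. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. Eigenvalues of symmetric matrices are listed in decreasing order of value, which is the order that the definition of $\rho(W)$ in [1] requires. A *standard Gaussian matrix* has independent $\mathcal N(0,1)$ entries. For $\delta\in(0,1]$, we set $\tau_\delta=\sqrt{2\log(2/\delta)}$.

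## III. Problem Formulation

There are $m$ agents on a connected undirected graph. At time $t=1,2,\dots$, agent $i$ observes $(x_{i,t},y_{i,t})$, where
$$
y_{i,t}=\Theta x_{i,t}+\eta_{i,t}
$$
and $\Theta\in\mathbb R^{l\times n}$ is unknown. The assumptions are those of [1].

**Assumption 1.** The vectors $x_{i,t}\sim\mathcal N(\mu_{i,t},\sigma_x^2I_n)$ and $\eta_{i,t}\sim\mathcal N(0,\sigma_\eta^2I_l)$ are mutually independent, with $\sigma_x>0$. The means are deterministic, and $\hat\mu=\sup_{i,t}\|\mu_{i,t}\|$ is finite.

**Assumption 2.** The weight matrix $W\in\mathbb R^{m\times m}$ is symmetric and entrywise nonnegative, and its rows sum to one. Its off-diagonal entries vanish outside the edges of the graph, and $\rho=\rho(W)=\max\{\lambda_2(W),-\lambda_m(W)\}<1$. (For $m=1$, take $\rho=0$.)

## IV. The Distributed Online Estimation Algorithm

In the algorithm of [1], agent $i$ maintains the sums
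$$
\alpha_{i,t+1}=\sum_{j=1}^t y_{i,j}x_{i,j}^*,\qquad \beta_{i,t+1}=\sum_{j=1}^t x_{i,j}x_{i,j}^* .
$$
Given a period $\zeta$ and a stopping time $S$, call $t$ a *communication time* if $t\bmod\zeta=0$ and $t\le S$. At such a time, the agents average copies of these sums for $T\ge1$ rounds using $W$. Agent $i$ then outputs
$$
\bar\Theta_{i,t+1}=\Big(\sum_{k=1}^m W^T(i,k)\,\alpha_{k,t+1}\Big)\Big(\sum_{k=1}^m W^T(i,k)\,\beta_{k,t+1}\Big)^{\dagger}. \tag{1}
$$

## V. Analysis of the Error

### A. Bounds for a Fixed Set of Samples

We quote one result, the textbook estimate of Davidson and Szarek [8, Theorem II.13].

**Lemma 1.** Let $G$ be a $p\times q$ standard Gaussian matrix and let $\delta\in(0,1]$. Each of the following inequalities fails with probability at most $\delta/2$:
$$
\|G\|\le\sqrt p+\sqrt q+\tau_\delta,\qquad \sqrt{\lambda_{\min}(GG^*)}\ge\sqrt q-\sqrt p-\tau_\delta\quad(\text{for }p\le q).
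$$

For a fixed $A\in\mathbb R^{n\times q}$, the rows of $GA^*$ are independent with law $\mathcal N(0,AA^*)$. Thus $GA^*$ has the law of $G'(AA^*)^{1/2}$, where $G'$ is a $p\times n$ standard Gaussian matrix. By Lemma 1, the inequality
$$
\|GA^*\|\le\|A\|\,(\sqrt p+\sqrt n+\tau_\delta) \tag{2}
$$
therefore fails with probability at most $\delta/2$. This consequence is well known; compare [9, Lemma A.1].

We use two sample size thresholds from [1], and one new constant:
$$
t_1=8(n+\tau_{\hat\delta}^2),\qquad
t_2=\Big(\frac{16\hat\mu(2\sqrt n+\tau_{\hat\delta})}{\sigma_x}\Big)^2,\qquad
\kappa(\delta)=\sigma_\eta\big(\tfrac32\sigma_x+\hat\mu\big)(\sqrt n+\sqrt l+\tau_\delta).
$$

**Lemma 2.** Let Assumption 1 hold and let $\delta,\hat\delta\in(0,1]$. Fix a set of $s\ge\max(t_1,t_2)$ index pairs $(i,j)$. Let $X$, $M$ and $H$ be the matrices whose columns are the corresponding $x_{i,j}$, $\mu_{i,j}$ and $\eta_{i,j}$. With probability at least $1-(3\hat\delta+\delta)/2$,
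$$
XX^*\succeq\frac{s\sigma_x^2}{8}I_n+MM^*\qquad\text{and}\qquad\|HX^*\|\le\sqrt s\,\kappa(\delta).
$$

*Proof.* Write $X=M+\sigma_xU$ with $U$ standard Gaussian, and note that $\|M\|\le\hat\mu\sqrt s$. The condition $s\ge t_1$ gives $\sqrt n+\tau_{\hat\delta}\le\sqrt s/2$. The condition $s\ge t_2$ gives $\hat\mu(2\sqrt n+\tau_{\hat\delta})\le\sigma_x\sqrt s/16$. By Lemma 1 and (2), outside an event of probability at most $3\hat\delta/2$,
$$
\|U\|\le\tfrac32\sqrt s,\qquad UU^*\succeq\tfrac s4I_n,\qquad\|UM^*\|\le\tfrac{s\sigma_x}{16}.
$$
These inequalities imply $\|X\|\le\sqrt s\,(\tfrac32\sigma_x+\hat\mu)$ and
$$
XX^*=MM^*+\sigma_x^2UU^*+\sigma_x(UM^*+MU^*)\succeq MM^*+\big(\tfrac14-\tfrac18\big)s\sigma_x^2I_n .
$$
Next, $H$ is $\sigma_\eta$ times a standard Gaussian matrix independent of $X$. Applying (2) conditionally on $X$ gives $\|HX^*\|\le\sigma_\eta\|X\|(\sqrt l+\sqrt n+\tau_\delta)$, outside an event of probability at most $\delta/2$. Substituting the bound on $\|X\|$ completes the proof. ∎

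### B. Effect of Unequal Weights

The next lemma is deterministic.

**Lemma 3.** For $k=1,\dots,m$, let $Z_k\in\mathbb R^{l\times n}$ satisfy $\|Z_k\|\le a$, and let the symmetric matrix $\beta_k$ satisfy $\beta_k\succeq bI_n$, where $b>0$. Let $w_1,\dots,w_m\ge0$ sum to one, and put $\omega=\min_kw_k$. Then
$$
\Big\|\Big(\sum_kw_kZ_k\Big)\Big(\sum_kw_k\beta_k\Big)^{-1}\Big\|\le(1-m\omega)\frac ab+\frac{\|\sum_kZ_k\|}{\lambda_{\min}(\sum_k\beta_k)} .
$$

*Proof.* The numbers $w_k-\omega$ are nonnegative and sum to $1-m\omega$. Hence
$$
\Big\|\sum_kw_kZ_k\Big\|=\Big\|\sum_k(w_k-\omega)Z_k+\omega\sum_kZ_k\Big\|\le(1-m\omega)a+\omega\Big\|\sum_kZ_k\Big\| .
$$
Divide by $\lambda=\lambda_{\min}(\sum_kw_k\beta_k)$. Use $\lambda\ge b$ in the first term, and $\lambda\ge\omega\,\lambda_{\min}(\sum_k\beta_k)$ in the second. ∎

### C. Estimation Error After Communication

As in [1], define $\bar\mu_t=\frac{4}{mt\sigma_x^2}\sum_{i=1}^m\sum_{j=1}^t\mu_{i,j}\mu_{i,j}^*$.

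**Theorem 1.** Let Assumptions 1 and 2 hold, let $\delta,\hat\delta\in(0,1]$, and let $t\ge\max(t_1,t_2)$ be a communication time. With probability at least $1-4m\hat\delta-\delta$, simultaneously for all agents $i$,
$$
\|\bar\Theta_{i,t+1}-\Theta\|\le\rho^T\,\frac{8m\,\kappa(\hat\delta)}{\sqrt t\,\sigma_x^2}+\frac{8\,\kappa(\delta)}{\sqrt{mt}\,\sigma_x^2\,\lambda_{\min}(I_n+\bar\mu_t)} . \tag{3}
$$

*Proof.* Put $\beta_k=\beta_{k,t+1}$ and $Z_k=\sum_{j=1}^t\eta_{k,j}x_{k,j}^*$, so that $\alpha_{k,t+1}=\Theta\beta_k+Z_k$. Apply Lemma 2 to the $t$ samples of each agent, with $\hat\delta$ in place of $\delta$, and then once to all $mt$ samples. The total failure probability is at most $2m\hat\delta+(3\hat\delta+\delta)/2\le4m\hat\delta+\delta$. Outside the failure events,
$$
\begin{aligned}
\beta_k&\succeq\tfrac{t\sigma_x^2}{8}I_n, &\|Z_k\|&\le\sqrt t\,\kappa(\hat\delta)\quad\text{for all }k,\\
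\sum_k\beta_k&\succeq\tfrac{mt\sigma_x^2}{8}(I_n+\bar\mu_t),\qquad &\Big\|\sum_kZ_k\Big\|&\le\sqrt{mt}\,\kappa(\delta).
\end{aligned}\tag{4}
$$

Take any agent $i$ and let $w_k=W^T(i,k)$. These weights are nonnegative and sum to one. Hence $\sum_kw_k\beta_k$ is invertible, and (1) gives
$$
\bar\Theta_{i,t+1}-\Theta=\Big(\sum_kw_kZ_k\Big)\Big(\sum_kw_k\beta_k\Big)^{-1}.
$$
Let $J$ be the $m\times m$ matrix with all entries $1/m$. By the spectral theorem, $\|W^T-J\|=\rho^T$. Therefore every $w_k$ is at least $1/m-\rho^T$, and so $1-m\min_kw_k\le m\rho^T$. Lemma 3 and (4) now give (3). ∎

It remains to compare constants. The following is the main theorem of [1], with the expression for $C_0$ factored.

**Theorem 2** ([1, Theorem 3]). Let Assumptions 1 and 2 hold, and fix $\delta,\hat\delta>0$. Let $t\ge\max(t_1,t_2,t_3)$ be a communication time, where $t_3=2(n+l)\log(1/\hat\delta)$. With probability at least $1-4m\hat\delta-4\delta$, for all agents $i$,
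$$
\|\bar\Theta_{i,t+1}-\Theta\|\le\rho^TC_0+\frac{C_1}{\sqrt{mt}\,\sigma_x^2\,\lambda_{\min}(I_n+\bar\mu_t)},
$$
where
$$
\begin{aligned}
C_0&=\big(c_1+t^{-1/2}c_2\big)\Big(c_3+\frac{8m^{3/2}\sqrt l}{\sigma_x^2}+\rho^Tm^{3/2}\sqrt l\,c_3\Big),\\
C_1&=8\sigma_\eta\Big(4\sigma_x\sqrt{(n+l)\log\tfrac9\delta}+\hat\mu\Big(\sqrt{2(n+l)}+2\sqrt{\log\tfrac2\delta}\Big)\Big),\\
c_1&=\|\Theta\|\big(\tfrac{19}8\sigma_x^2+\hat\mu^2\big),\\
c_2&=\sigma_\eta\Big(4\sigma_x\sqrt{(n+l)\log\tfrac9{\hat\delta}}+\hat\mu\Big(\sqrt{2(n+l)}+\sqrt{2\log\tfrac2{\hat\delta}}\Big)\Big),\\
c_3&=m^{3/2}\sqrt{5n}\,\Big(\frac{152}{\sigma_x^2}+\frac{64\hat\mu^2}{\sigma_x^4}\Big).
\end{aligned}
$$

*Proof.* We may assume $\delta,\hat\delta\le1$, since otherwise the claim is vacuous. For $\gamma\in(0,1]$, put $R=\sqrt{(n+l)\log(9/\gamma)}$. Both factors under the root are at least $2$. Hence $\sqrt n+\sqrt l\le\sqrt{2(n+l)}\le R$ and $\tau_\gamma\le R$, which gives
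$$
\kappa(\gamma)\le\sigma_\eta\Big(3\sigma_xR+\hat\mu\big(\sqrt{2(n+l)}+\tau_\gamma\big)\Big).
$$
Taking $\gamma=\delta$ and $\gamma=\hat\delta$ yields $8\kappa(\delta)\le C_1$ and $\kappa(\hat\delta)\le c_2$. Since $C_0\ge8mc_2/(\sqrt t\,\sigma_x^2)$, the result follows from (3). ∎

**Remark 1.** The threshold $t_3$ is never used, and no relation between $t$ and $\delta$ is needed. The proof in [1] invokes [1, Theorem 2], which requires $mt$ to exceed thresholds depending on $\delta$, although that requirement is not a hypothesis of the main theorem. The argument above covers every $\delta$, because in Lemma 2 the level $\delta$ enters only through (2).

**Remark 2.** The local and centralized bounds [1, Theorems 1 and 2] also follow from Lemma 2. Those estimates have error $HX^*(XX^*)^{-1}$ with $s=t$ and $s=mt$, respectively. It suffices to take $\hat\delta=\delta$ and use $8\kappa(\delta)\le C_1$.

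## VI. Choosing the Number of Communication Steps

The rule in [1] selects $T$ so that the network term stays below a tolerance $\epsilon_N$. Applying it to (3) requires no bound on $\|\Theta\|$. Let $t_0$ be the first communication time with $t_0\ge\max(t_1,t_2)$, and suppose that $\rho>0$. The first term of (3) is at most $\epsilon_N$ for every $t\ge t_0$ as soon as
$$
T\ge\frac{1}{\log(1/\rho)}\,\log\frac{8m\,\kappa(\hat\delta)}{\sqrt{t_0}\,\sigma_x^2\,\epsilon_N}.
$$

## VII. Numerical Example

The example in [1] has $m=6$, $n=l=2$, $\sigma_x=3$, $\sigma_\eta=1$, $\hat\mu=0$, $\rho=2/3$, $\zeta=20$, $\hat\delta=0.001$ and $\epsilon_N=0.01$. These values give $t_0=140$ and $\kappa(\hat\delta)<30.3$, so the first term of (3) is less than $13.7\,(2/3)^T$ for $t\ge t_0$. Thus $T=18$ rounds meet the tolerance, compared with $T=38$ in [1].

## VIII. Conclusion

We derived the finite sample guarantee of [1] from one Gaussian estimate for a fixed set of samples and one inequality for weighted averages. The resulting network term is independent of $\Theta$ and is of order $\rho^T/\sqrt t$. The network enters only through the smallest entry in each row of $W^T$. The same proof therefore applies to any product of row stochastic matrices whose entries are all within $\varepsilon$ of $1/m$, with $\varepsilon$ in place of $\rho^T$.
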